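# A law of robustness for Bregman divergence losses in every output dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The law of robustness of Bubeck and Sellke says that a model with $p$ parameters which fits $n$ samples of $d$-dimensional isoperimetric data below the noise level must have Lipschitz constant of order at least $\sqrt{nd/p}$. Das, Batra and Srivastava extended it to Bregman divergence losses and responses in $\mathbb R^K$, at the cost of a factor $K$. The best known bound still loses $\sqrt K$, unless the noise is independent of the covariate. For $K\ge d$ these bounds imply no overparameterization at all, and the mechanism behind them fails, since Lipschitz maps with many outputs do not concentrate.

We prove that the law nevertheless holds with no dependence on $K$, however the noise depends on the covariate. For the square loss, overfitting by $\epsilon$ forces a Lipschitz constant of order $\epsilon^{3/2}\sqrt{nd/p}$, for every norm on the covariates. The exponent $3/2$, which replaces the exponent $1$ of the scalar law, is optimal in this generality. For mixtures of Gaussian or strongly log-concave distributions we recover the full scalar rate $\epsilon\sqrt{nd/p}$, up to a factor $d^{o(1)}$, for general Bregman divergence losses. The proofs replace the union bound over models by decoupling inequalities for the influence of one training sample.

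## 1 Introduction

Neural networks are often much larger than is needed to fit their training data, and larger networks have been observed to be easier to make robust to adversarial perturbations [16]. Bubeck and Sellke [7], following a conjecture in [6], offered an explanation. Suppose that the covariates satisfy Gaussian-like concentration of measure in dimension $d$. Then a real-valued model from a smoothly parameterized class with $p$ parameters can go $\epsilon$ below the noise level on $n$ samples only if its Lipschitz constant is $\tilde\Omega(\epsilon\sqrt{nd/p})$. Robust interpolation therefore needs about $nd$ parameters, although about $n$ suffice for interpolation alone.

Most models in use have many outputs. Das, Batra and Srivastava [9] gave a law for responses in $\mathbb R^K$ and for Bregman divergence losses, a family which contains the square loss and the cross-entropy loss. Their bound is of order $K^{-1}\epsilon\sqrt{nd/p}$ and requires $n\gtrsim K^2$. For the square loss, Peter [21] improved the prefactor to $K^{-1/2}$ and removed $K$ from the sample size. He removed the prefactor altogether when the noise is independent of the covariate.

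This leaves out tasks such as denoising and image-to-image prediction, where $K$ is comparable to $d$ and the directions in which the response is uncertain change with the input. At $K=d$ the best bound is $\epsilon\sqrt{n/p}$, which allows robust interpolation with $p\approx n$.

The obstacle is intrinsic to the method. The existing proofs show that one fixed $O(1)$-Lipschitz model fits the noise with probability $e^{-\Omega(nd)}$, outside an exceptional event common to all models, and then take a union bound. But let $X$ be uniform on the unit sphere and let $Y=\pm X$ with a fair random sign. The identity map is $1$-Lipschitz, is nowhere near its mean, and interpolates $n$ samples with probability $2^{-n}$. It is thus unclear whether a law of robustness should hold at all when the output is high-dimensional.

### 1.1 Our Contribution

We show that it does. We state the results informally for the square loss. The formal lower bounds cover general Bregman divergences.

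**Theorem 1.1 (Main results; informal, see Theorems 3.1, 5.1 and 6.1).** *Let the responses and predictions lie in the unit ball of $\mathbb R^K$, with $K$ arbitrary. Let the covariates follow a mixture of $r$ isoperimetric distributions, and let the model class have a bounded Lipschitz parameterization with $p\ge n$ parameters. Up to the logarithm that comes from discretizing the parameters, the following hold with high probability.*

1. *If $n\gtrsim r/\epsilon^2$, every model that $\epsilon$-overfits has*
$$\operatorname{Lip}(f)\gtrsim\epsilon^{3/2}\sqrt{nd/p}.$$
*This holds for every norm on $\mathbb R^d$.*
2. *If the components are Lipschitz images of a Gaussian and $n\ge d^{o(1)}r/\epsilon^2$, every such model has*
$$\operatorname{Lip}(f)\ge d^{-o(1)}\,\epsilon\sqrt{nd/p}.$$
3. *The exponent $3/2$ in item 1 cannot be lowered.*

The scalar interpolants of [7, Remark 1.1], multiplied by $\epsilon$, overfit random signs by $\epsilon$ with Lipschitz constant $O(\epsilon\sqrt{nd/p})$ when $n\log n\lesssim p\lesssim nd$. So item 1 has the optimal dependence on $n,d,p$, and item 2 is optimal in $\epsilon$ as well, up to $d^{o(1)}$.

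**Comparison to Das, Batra and Srivastava [9] and Peter [21].** The dimension $K$ disappears from both the bound and the sample size, and no independence of the noise is assumed. Peter also has a $K$-free bound for the larger quantity $(\sum_j\operatorname{Lip}(f_j)^2)^{1/2}$. That quantity is already $\sqrt d$ for the identity map, whereas we bound the ordinary Lipschitz constant. We also drop two assumptions of [9]: that $\nabla\phi$ is bounded at the conditional mean, and that the response is independent of the mixture label given the covariate.

*Our proof technique.* We start from the bias-variance decomposition of [9]. We then study the *influence* $m_i$ of the $i$th sample, which is the change in the expected trained model when that sample is revealed. Overfitting forces $m_i$ to be large at the training point $X_i$. Orthogonality forces it to be small at a fresh point. The task is to compare these two values.

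Although a vector-valued Lipschitz map need not concentrate, the distance between two such maps does. Applying this to two models trained on data sets that share only the $i$th sample gives item 1. The bias term, which [9] only needs to be non-negative, is used quantitatively to reach the exponent $3/2$.

For item 2 we use a growing hierarchy of such models, and move continuously from a fresh point to the training point along a Brownian path. Gaussian integration by parts shows that the error at each level is controlled by the variance lost at higher levels. This gives a triangular system of differential inequalities, which we solve.

*Remark on the scope of item 3.* The example uses a non-Euclidean norm and exponentially large $d$ and $K$. It shows that no better bound follows from the concentration parameter alone. It does not exclude an extension of item 2 to all isoperimetric distributions.

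### 1.2 Related work

**Other laws of robustness.** Wu, Huang and Zhang [27] and Peter [22] weaken the isoperimetry assumption. Shmalo [26] treats two-layer piecewise linear networks with unbounded weights, and handles vector outputs coordinatewise. Kumar, Luo and Sellke [13] use mutual information to obtain a law for pruned networks. More et al. [19] connect the scalar law to robust generalization. As discussed in [9], the route through Rademacher complexity is problematic for vector outputs because the natural contraction principle fails [17].

**Sources of our tools.** Bounding generalization by mutual information goes back to [25, 28], and its use one sample at a time to [5]. Using a negative quadratic term for localization is familiar from offset Rademacher complexities [15]. Our hierarchy of sample averages combines Maurey's empirical method [23] with chaining of mutual information [1]. For *linear* maps, Proposition 5.2 is related to the chaos bound of Krahmer, Mendelson and Rauhut [12]. Our proof for nonlinear maps uses the Föllmer drift, as in [14] and in stochastic localization [10].

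## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|g\|_\mu^2=\int|g|^2d\mu$ for functions, and $\|V\|_2^2=\mathbb E|V|^2$ for random vectors. Mutual information is denoted by $I$, logarithms are natural, and $C$ denotes absolute constants. Outputs always carry the Euclidean norm. The input space $\mathbb R^d$ carries an arbitrary norm, except in Section 5, where it is Euclidean.

If $F$ is a random function with finitely many possible values, then $\mathbb E[F\mid S]$ is the corresponding convex combination of those values. It is again a random function.

**Bregman divergence losses.** Let $\Omega\subset\mathbb R^K$ be compact and convex, and let $\phi:\Omega\to\mathbb R$ be continuous and convex. A model is a map $f:\mathcal X\to\Omega$, where $\mathcal X\subseteq\mathbb R^d$. Its *dual predictor* is $\theta_f=\nabla\phi\circ f$. More generally, $\theta_f(x)$ may be any chosen subgradient of $\phi$ at $f(x)$. The loss is
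$$D_\phi(y,f(x))=\phi(y)-\phi(f(x))-\langle\theta_f(x),y-f(x)\rangle\ge0 .$$

For the square loss, $\phi(y)=|y|^2$ and $\theta_f=2f$. For the cross-entropy loss, $\phi$ is the negative entropy on the simplex, and $\theta_f$ can be taken to be the vector of logits.

We prove lower bounds on $\operatorname{Lip}(\theta_f)$. If $\nabla\phi$ is Lipschitz on the range of the models, dividing by its Lipschitz constant gives a bound on $\operatorname{Lip}(f)$.

**Realistic function classes.** Throughout, the class $\mathcal F$ satisfies
$$|\theta_f(x)|\le B\quad\text{and}\quad D_\phi(y,f(x))\le H\qquad(f\in\mathcal F,\ x\in\mathcal X,\ y\in\Omega).$$

**Definition 2.1 (Size of a class).** Given $\epsilon$ and the sample size $n$, the class $\mathcal F$ has *size $P$* if $P\ge n$ and $\mathcal F$ can be divided into at most $e^P$ parts, such that the losses of any two models in the same part differ by at most $\epsilon/4$ on $\mathcal X\times\Omega$.

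Following [9], call $\mathcal F=\{f_w\}$ *$(p,J)$-realistic* if $w$ ranges over a compact subset of $\mathbb R^p$ and $\sup_x|f_w(x)-f_{w'}(x)|\le J|w-w'|$. Suppose that this set has diameter $W$ and that the loss is $L_D$-Lipschitz in the prediction. The usual volume bound for nets gives
$$P=\max\{n,\ p\log(1+16L_DJW/\epsilon)\}.\tag{1}$$

**Concentration of measure.**

**Definition 2.2 ($c$-isoperimetry [7]).** A distribution $\mu$ on $\mathbb R^d$ is *$c$-isoperimetric* if every $L$-Lipschitz real function $h$ is sub-Gaussian under $\mu$ with parameter $\tau=L\sqrt{c/d}$. That is, $\int e^{\lambda(h-\bar h)}d\mu\le e^{\lambda^2\tau^2/2}$ for all $\lambda$, where $\bar h=\int h\,d\mu$.

We use three standard facts.

**Fact 2.3.** *Let $X\sim\mu$, and let $U$ be a finite-valued random variable on the same space. If each $h_u$ is sub-Gaussian under $\mu$ with parameter $\tau$, then*
$$\mathbb E\big(h_U(X)-\bar h_U\big)^2\le4\tau^2\big(I(X;U)+1\big).$$

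This is the Donsker–Varadhan inequality combined with $\int e^{(h_u-\bar h_u)^2/4\tau^2}d\mu\le\sqrt2$; see also [25].

**Fact 2.4 ([24]; see [11, (4.5)]).** *For $\rho\ge2$, independent mean-zero random matrices satisfy the following inequality in the Schatten $\rho$-norm:*
$$\Big(\mathbb E\Big\|\sum_aJ_a\Big\|_{S_\rho}^\rho\Big)^{2/\rho}\le(\rho-1)\sum_a\big(\mathbb E\|J_a\|_{S_\rho}^\rho\big)^{2/\rho}.$$

**Fact 2.5 (Gaussian integration by parts).** *Let $\nu=N(x,hI_d)$, and let $g,T^1,\dots,T^d:\mathbb R^d\to\mathbb R^K$ be Lipschitz. Then*
$$\sum_j\langle T^j,\partial_jg\rangle_\nu\le\|g\|_\nu\Big(\frac1h\sum_j\|T^j\|_\nu^2+\sum_{i,j}\langle\partial_iT^j,\partial_jT^i\rangle_\nu\Big)^{1/2}.$$

Indeed, the left side equals $\langle\delta T,g\rangle_\nu$, where $\delta T(y)=\sum_j\big((y_j-x_j)T^j(y)/h-\partial_jT^j(y)\big)$. The expression in parentheses equals $\|\delta T\|_\nu^2$, by the Skorokhod isometry [20, Proposition 1.3.1] applied to each output coordinate.

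### 2.1 Overfitting

Let $(X,Y)$ take values in $\mathcal X\times\Omega$, and put
$$\eta(X)=\mathbb E[Y\mid X],\qquad Z=Y-\eta(X),\qquad\sigma^2=\mathbb E|Z|^2>0 .$$
The conditional mean is the best predictor for a Bregman divergence loss [2], and its risk is $\sigma_\phi^2=\mathbb E[\phi(Y)-\phi(\eta(X))]$. As in [7, 9], a model $f$ *$\epsilon$-overfits* the i.i.d. samples $(X_i,Y_i)_{i\le n}$ if
$$\Gamma(f):=\sigma_\phi^2-\frac1n\sum_{i=1}^nD_\phi(Y_i,f(X_i))>\epsilon .$$

We say that the loss has *curvature parameter* $\beta$ if there is a function $\theta_*$ such that
$$|\theta_f(x)-\theta_*(x)|^2\le\beta\,D_\phi(\eta(x),f(x))\qquad\text{for all }f,x.\tag{2}$$
For the square loss, $\beta=4$. More generally, (2) holds with $\theta_*=\nabla\phi\circ\eta$ and $\beta=2\operatorname{Lip}(\nabla\phi)^2/\alpha$ when $\phi$ is $\alpha$-strongly convex.

## 3 Proof of the main theorem

**Theorem 3.1.** *Let the law of $X$ be a mixture of $c$-isoperimetric distributions $\mu_1,\dots,\mu_r$, and let $\mathcal F$ have size $P$. Let $\delta\in(0,1)$ and assume*
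$$n\ge C\,\frac{\sigma^2B^2r+H^2\log(1/\delta)}{\epsilon^2}.$$
*Then each of the following holds with probability at least $1-\delta$.*

*(a) Every $f\in\mathcal F$ that $\epsilon$-overfits satisfies*
$$\operatorname{Lip}(\theta_f)\ge\frac{\epsilon^2}{C\sigma^2B}\sqrt{\frac{nd}{cP}}.$$

*(b) If (2) holds, every $f\in\mathcal F$ that $\epsilon$-overfits satisfies*
$$\operatorname{Lip}(\theta_f)\ge\frac1C\min\Big\{\frac{\epsilon^{3/2}}{\sigma^2\sqrt\beta},\ \frac\epsilon\sigma\Big\}\sqrt{\frac{nd}{cP}}.$$

We first set up notation. Let $G_i$ be the mixture label of the $i$th sample, and let $S_i=(G_i,X_i,Y_i)$. Fix a nonempty subclass $\mathcal F'\subseteq\mathcal F$. Choose one member of $\mathcal F'$ from each part in Definition 2.1 that meets $\mathcal F'$. Let $\hat f$ maximize $\Gamma$ among these at most $e^P$ representatives, with ties broken in a fixed order. Define
$$F=\theta_{\hat f}-\mathbb E\,\theta_{\hat f},\qquad m_i=\mathbb E[F\mid S_i].$$
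The function $m_i$ is the influence of the $i$th sample. Its average size at the training point, and the average bias, are given by
$$\mathcal M^2=\frac1n\sum_i\mathbb E|m_i(X_i)|^2,\qquad\mathcal B=\frac1n\sum_i\mathbb E\,D_\phi(\eta(X_i),\hat f(X_i)).$$

**Lemma 3.2 (Decomposition).** *We have*
$$\mathbb E\,\Gamma(\hat f)=\frac1n\sum_i\mathbb E\langle Z_i,m_i(X_i)\rangle-\mathcal B\le\sigma\mathcal M-\mathcal B .$$
*If $\mathbb E\,\Gamma(\hat f)\le\epsilon/2$ and $n\ge8H^2\log(1/\delta)/\epsilon^2$, then with probability at least $1-\delta$ no member of $\mathcal F'$ $\epsilon$-overfits.*

*Proof.* The definition of $D_\phi$ gives the following form of the decomposition in [9]:
$$D_\phi(Y,f(X))=\phi(Y)-\phi(\eta(X))+D_\phi(\eta(X),f(X))-\langle Z,\theta_f(X)\rangle .$$
Apply it to $\hat f$ at each sample and take expectations. The function $\mathbb E\,\theta_{\hat f}$ is deterministic and $\mathbb E[Z_i\mid X_i]=0$, so we may replace $\theta_{\hat f}$ by $F$. Conditioning on $S_i$ then replaces $F$ by $m_i$. The inequality is Cauchy–Schwarz.

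Changing one sample changes the maximum $\Gamma(\hat f)$ by at most $H/n$. By the bounded differences inequality [3], it exceeds its mean by more than $\epsilon/4$ with probability at most $e^{-n\epsilon^2/8H^2}\le\delta$. Finally, $\Gamma(f)\le\Gamma(\hat f)+\epsilon/4$ for every $f\in\mathcal F'$. ∎

For a quantity indexed by $i\in[n]$ and $g\in[r]$, write $\operatorname{avg}$ for its mean when $i$ is uniform and $g$ follows the mixture weights. Put
$$A_{ig}^2=\mathbb E\big[\|m_i\|_{\mu_g}^2\mid G_i=g\big],\qquad q_{ig}=I(S_i;\hat f\mid G_i=g).$$
Thus $A_{ig}$ is the size of the influence at a fresh point of the same component.

**Lemma 3.3.** *We have $\operatorname{avg}A_{ig}^2\le rB^2/n$ and $\operatorname{avg}q_{ig}\le P/n$.*

*Proof.* Fix $g$ and regard $F$ as a random element of the Hilbert space $L^2(\mu_g;\mathbb R^K)$. Then $m_i$ is the orthogonal projection of $F$ onto the mean-zero functions of $S_i$. By independence these subspaces are mutually orthogonal, so
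$$\sum_i\mathbb E\|m_i\|_{\mu_g}^2\le\mathbb E\|F\|_{\mu_g}^2\le B^2 .$$
Since $\mathbb P(G_i=g)A_{ig}^2\le\mathbb E\|m_i\|_{\mu_g}^2$, summing over $g$ proves the first claim.

For the second, $G_i$ is a function of $S_i$ and the $S_i$ are independent. Hence
$$\sum_iI(S_i;\hat f\mid G_i)\le\sum_iI(S_i;\hat f)\le I(S_1,\dots,S_n;\hat f)\le P.\qquad∎$$

The next lemma compares the training point with a fresh point.

**Lemma 3.4 (Decoupling under isoperimetry).** *Let $X$ be a function of a random element $S$, with $c$-isoperimetric law $\mu$. Let $F$ be a random $L$-Lipschitz map into $\mathbb R^K$ with finitely many possible values. Put $m=\mathbb E[F\mid S]$ and*
$$A^2=\mathbb E\|m\|_\mu^2,\qquad D=\mathbb E|F(X)-m(X)|^2,\qquad t^2=\frac{cL^2}d\big(1+I(S;F)\big).$$
*Then $\|m(X)\|_2\le A+8t+4\,t^{1/2}D^{1/4}$.*

*Proof.* Let $F_1,F_2$ be conditionally independent copies of $F$ given $S$. Then $I(X;F_1,F_2)\le2I(S;F)$. The functions $h_\pm=|F_1\pm F_2|/2$ are real-valued and $L$-Lipschitz. Let $X'\sim\mu$ be independent of everything, and set
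$$u_\pm=\|h_\pm(X)\|_2,\qquad w_\pm=\|h_\pm(X')\|_2 .$$
Fact 2.3 gives $\|h_\pm(X)-\bar h_\pm\|_2\le\sqrt8\,t$. The variance bound for sub-Gaussian variables gives $\|h_\pm(X')-\bar h_\pm\|_2\le t$. Therefore $|u_\pm-w_\pm|\le4t$.

Since $h_+^2-h_-^2=\langle F_1,F_2\rangle$, conditional independence yields
$$u_+^2-u_-^2=\|m(X)\|_2^2,\qquad w_+^2-w_-^2=A^2,\qquad u_-^2=D/2 .$$
It follows that
$$u_+\le\sqrt{A^2+(u_-+4t)^2}+4t\le\sqrt{A^2+u_-^2}+8t .$$
Squaring and subtracting $u_-^2$ gives $\|m(X)\|_2^2\le(A+8t)^2+16\,t\,u_-$. The claim follows. ∎

*Proof of Theorem 3.1.* Let $L$ be the claimed lower bound and let $\mathcal F'=\{f\in\mathcal F:\operatorname{Lip}(\theta_f)\le L\}$. We may assume that $\mathcal F'$ is nonempty. The function $F$ is then $2L$-Lipschitz.

Apply Lemma 3.4 to $(S_i,F)$ conditionally on $G_i=g$, and take the root mean square over $(i,g)$. By Minkowski's inequality, Cauchy–Schwarz and Lemma 3.3,
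$$\mathcal M\le B\sqrt{r/n}+8t+4\,t^{1/2}D^{1/4},\tag{3}$$
where now
$$t=2L\sqrt{\frac{2cP}{nd}},\qquad D=\frac1n\sum_i\mathbb E|F(X_i)-m_i(X_i)|^2 .$$
Here we used $P\ge n$. The $i$th term of $D$ is the expected conditional variance of $\theta_{\hat f}(X_i)$ given $S_i$. It is therefore at most the mean squared distance from $\theta_{\hat f}(X_i)$ to any function of $S_i$. Choosing the function $0$ gives $D\le B^2$. Under (2), choosing $\theta_*(X_i)$ gives $D\le\beta\mathcal B$.

By Lemma 3.2 it suffices to show that $\sigma\mathcal M-\mathcal B\le\epsilon/2$. The assumption on $n$ gives $\sigma B\sqrt{r/n}\le\epsilon/6$.

(a) We may assume $\epsilon<4\sigma B$, since $\mathcal M\le2B$ always. For $C$ large, the choice of $L$ then makes both $8\sigma t$ and $4\sigma\sqrt{tB}$ at most $\epsilon/6$.

(b) The choice of $L$ gives $8\sigma t\le\epsilon/6$. By Young's inequality,
$$4\sigma t^{1/2}(\beta\mathcal B)^{1/4}-\mathcal B\le3(\sigma^4t^2\beta)^{1/3},$$
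and this is at most $\epsilon/6$ for $C$ large. ∎

## 4 Specializing the result to specific losses

In this section the covariates follow a mixture of $r$ $c$-isoperimetric distributions. The proofs are in Appendix A.

**Corollary 4.1 (Law of robustness for regression).** *Consider the square loss, with responses and predictions in the unit ball of $\mathbb R^K$. Let $\mathcal F$ be $(p,J)$-realistic with parameter diameter $W$, and put $P=\max\{n,\ p\log(1+64JW/\epsilon)\}$. If $n\ge C(r+\log(1/\delta))/\epsilon^2$, then with probability at least $1-\delta$ every $f\in\mathcal F$ that $\epsilon$-overfits satisfies*
$$\operatorname{Lip}(f)\ge\frac{\epsilon^{3/2}}{C\sigma^2}\sqrt{\frac{nd}{cP}}.$$

The method also applies to models whose training loss stays above the noise level, such as early-stopped models. This case is raised in the discussion section of [9].

**Corollary 4.2 (Law of robustness for the generalization gap).** *Under the assumptions of Corollary 4.1, with probability at least $1-\delta$, every $f\in\mathcal F$ whose population loss exceeds its training loss by more than $\epsilon$ satisfies*
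$$\operatorname{Lip}(f)\ge\frac{\epsilon^2}C\sqrt{\frac{nd}{cP}}.$$

In classification the noise involves few coordinates at a time. Lemmas 3.2 and 3.3 then suffice, and they show that a single logit must be steep.

**Corollary 4.3 (Law of robustness for classification).** *Consider the cross-entropy loss with one-hot labels. Let the logit maps $\theta_f:\mathcal X\to[-M,M]^K$ form a $(p,J)$-realistic class with parameter diameter $W$, and put $P=\max\{n,\ p\log(1+32JW/\epsilon)\}$. Assume*
$$n\ge C\,\frac{rKM^2+(M+\log K)^2\log(1/\delta)}{\epsilon^2}.$$
*Then with probability at least $1-\delta$, every model that $\epsilon$-overfits satisfies*
$$\max_{j\le K}\operatorname{Lip}\big((\theta_f)_j\big)\ge\frac\epsilon C\sqrt{\frac{nd}{c(P+n\log K)}}.$$

**Remark.** The classification bound of [9] loses a factor $K$, requires $n\gtrsim K^3$, and assumes that every label has conditional probability bounded away from zero.

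## 5 Extension to the scalar rate for Gaussian covariates

Let $\gamma=N(0,I_d)$. Call $\mu$ a *$c$-Gaussian image* if it is the image of $\gamma$ under a $\sqrt{c/d}$-Lipschitz map $\mathbb R^d\to\mathcal X$. Examples are Gaussians with covariance at most $(c/d)I_d$ and, by Caffarelli's theorem [8], all $(d/c)$-strongly log-concave distributions. For $R\ge16$ and a sufficiently large absolute constant $C_0$, put
$$\Lambda(R)=\exp\big(C_0\sqrt{\log R\,\log\log R}\big)\sqrt{\log2d}.$$

**Theorem 5.1.** *Let the law of $X$ be a mixture of $r$ $c$-Gaussian images, and let $\mathcal F$ have size $P$. Put $\Lambda=\Lambda(\max\{16,nd/P\})$, and assume*
$$n\ge C\,\frac{\Lambda^2\sigma^2B^2r+H^2\log(1/\delta)}{\epsilon^2}.$$
*Then with probability at least $1-\delta$, every $f\in\mathcal F$ that $\epsilon$-overfits satisfies*
$$\operatorname{Lip}(\theta_f)\ge\frac{\epsilon}{C\Lambda\sigma}\sqrt{\frac{nd}{cP}}.$$

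Since $P\ge n$, we have $\Lambda=d^{o(1)}$. No curvature assumption is made, and $B$ appears only in the sample size. The theorem rests on the following replacement for Lemma 3.4.

**Proposition 5.2 (Gaussian decoupling).** *Let $\xi\sim\gamma$ be a function of a random element $S$. Let $F:\mathbb R^d\to\mathbb R^K$ be a random $\tau$-Lipschitz map with finitely many possible values. Put $m=\mathbb E[F\mid S]$, $A^2=\mathbb E\|m\|_\gamma^2$ and $q=I(S;F)$. For every $R\ge16$,*
$$\|m(\xi)\|_2\le\Lambda(R)\Big(A+\tau\sqrt q+\tau\sqrt{d/R}\Big).$$

*Proof of Theorem 5.1, given Proposition 5.2.* Let $\Psi_g$ be the map that defines $\mu_g$. Generate $X_i=\Psi_{G_i}(\xi^{(i)})$ with $\xi^{(i)}\sim\gamma$ independent of $G_i$, and include $\xi^{(i)}$ in $S_i$. Lemmas 3.2 and 3.3 are unaffected.

Let $L$ be the claimed bound and let $\mathcal F'=\{f:\operatorname{Lip}(\theta_f)\le L\}$. Conditionally on $G_i=g$, apply the proposition to $F\circ\Psi_g$, with $\tau=2L\sqrt{c/d}$ and $R=\max\{16,nd/P\}$. Since $d/R\le P/n$, Lemma 3.3 gives
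$$\mathcal M\le\Lambda\big(B\sqrt{r/n}+2\tau\sqrt{P/n}\big)\le\frac{\epsilon}{2\sigma}.$$
Lemma 3.2 completes the proof. ∎

We now set up the proof of the proposition. By scaling, take $\tau=1$. Subtracting $\int F\,d\gamma$ from $F$ changes $\|m(\xi)\|_2$ by at most $A$, and increases neither $A$ nor $q$. So we may assume $\int F\,d\gamma=0$. The Gaussian Poincaré inequality then gives $\|F\|_\gamma^2\le d$.

**The hierarchy.** Put
$$\kappa=\Big\lceil\sqrt{\log R/\log\log R}\Big\rceil,\qquad b=\lceil R^{1/\kappa}\rceil .$$
Let $F_1,F_2,\dots$ be conditionally i.i.d. copies of $F$ given $S$, and let $\bar F_k$ be the mean of the first $k$. Let $W_0$ be constant, and let $W_l=(F_1,\dots,F_{b^l})$ for $1\le l\le\kappa$. By conditional independence, $I(S;W_l)\le b^lq$.

Set $\psi=\bar F_{b^\kappa}$. Since $\mathbb E[\psi\mid S]=m$ and $b^\kappa\ge R$,
$$\|m(\xi)\|_2\le\|\psi(\xi)\|_2,\qquad\mathbb E\|\psi\|_\gamma^2\le A^2+d/R.\tag{4}$$

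**The path.** Let $\xi_s$ be the sum of $s\xi$ and an independent Brownian bridge. Then $(\xi_s)_{0\le s\le1}$ is a Brownian motion ending at $\xi$. With a further independent $\zeta\sim\gamma$, put
$$\xi'_s=\xi_s+\sqrt{1-s}\,\zeta .$$
This is a fresh point at $s=0$ and equals $\xi$ at $s=1$. We work on the interval $0\le s\le s_1:=1-1/R$.

Write $\langle\cdot,\cdot\rangle_{s,x}$ for the inner product of $L^2(N(x,(1-s)I_d);\mathbb R^K)$, and $\langle\cdot,\cdot\rangle_s$ for its value at $x=\xi_s$. Write $\mathbb E_l=\mathbb E[\,\cdot\mid\xi_s,W_l]$. For each value $w$ of $W_\kappa$ of positive probability, let $p_w(s,x)=\mathbb P(W_\kappa=w\mid\xi_s=x)$. This is a Gaussian convolution of a $[0,1]$-valued function. So it is positive and smooth, and it satisfies $\mathcal Lp_w=0$, where $\mathcal L=\partial_s+\frac12\sum_j\partial_{x_j}^2$. Define the drifts
$$v=\nabla_x\log p_{W_\kappa}(s,\xi_s)=\frac{\mathbb E_\kappa[\xi-\xi_s]}{1-s},\qquad v_l=\mathbb E_lv .$$
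Then $v_l$ is the corresponding logarithmic gradient for $W_l$, and $v_0=0$.

A positive solution of $\mathcal Lp=0$ satisfies $\mathcal L(p\log p)=|\nabla p|^2/2p$. Summing over the values of $W_l$ gives $\frac d{ds}I(\xi_s;W_l)=\frac12\mathbb E|v_l|^2$. This proves the first bound below, and Jensen's inequality proves the second:
$$\int_0^{s_1}\mathbb E|v_l|^2ds\le2b^lq,\qquad\mathbb E|v_l|^4\le\frac{3d^2}{(1-s)^2}.\tag{5}$$

**The quantities we track.** Put $\psi_l=\mathbb E_l\psi$ for $0\le l\le\kappa$, put $\psi_{-1}=0$, and let $\Delta_l=\psi_{l+1}-\psi_l$. These random functions depend on $s$. The symbols $\partial_j$, $\nabla$ and $\partial_v=\sum_jv^j\partial_j$ act on their argument, with $\xi_s$ held fixed. Define
$$V_k(s)=\mathbb E\|\psi-\psi_k\|_s^2,\qquad e_l(s)^2=\mathbb E\big[\|\nabla\Delta_l(\xi'_s)\|_{\rm op}^2\,|v_{l+1}|^2\big],$$
and, for $k\ge0$,
$$U_k^j=\mathbb E_k[v^j(\psi-\psi_k)],\qquad a_k(s)^2=\mathbb E\sum_j\|U_k^j\|_s^2 .$$
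Set $a_{-1}=0$. Note that $a_\kappa=0$ and $e_{-1}=0$. Our goal is to bound $V_{-1}(s)=\|\psi(\xi'_s)\|_2^2$.

The first lemma says that the growth of information along the hierarchy is offset by the decay of the Jacobians.

**Lemma 5.3.** *Let $\rho=2+\log d+2\log R$. For $0\le l<\kappa$,*
$$\int_0^{s_1}e_l\,ds\le C\big(\sqrt{\rho bq}+\sqrt{d/R}\big).$$

*Proof.* Given $S$, the bridge and $\zeta$, the Jacobians $\nabla F_a(\xi'_s)$ exist almost surely and are i.i.d. with mean $\nabla m(\xi'_s)$. After centering they have operator norm at most $2$ and rank at most $d$. Their Schatten $\rho$-norms are thus at most $2d^{1/\rho}\le2e$. By Fact 2.4,
$$\big(\mathbb E\|\nabla(\bar F_k-m)(\xi'_s)\|_{\rm op}^\rho\big)^{1/\rho}\le2e\sqrt{\rho/k}.$$

For $l\ge1$ we have $\Delta_l=(\mathbb E_{l+1}-\mathbb E_l)(\psi-\bar F_{b^l})$. Because $\zeta$ is independent of everything else, evaluating these conditional means at $\xi'_s$ amounts to conditioning on $\zeta$ as well. Jensen's inequality therefore gives
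$$\big(\mathbb E\|\nabla\Delta_l(\xi'_s)\|_{\rm op}^\rho\big)^{1/\rho}\le8e\sqrt{\rho/b^l}.$$
This also holds for $l=0$, because every $\Delta_l$ is $2$-Lipschitz.

By Markov's inequality, $\|\nabla\Delta_l(\xi'_s)\|_{\rm op}$ exceeds $8e^2\sqrt{\rho/b^l}$ with probability at most $e^{-\rho}\le R^{-2}$. Splitting on this event, and using Cauchy–Schwarz and (5),
$$e_l^2\le C\rho\,b^{-l}\,\mathbb E|v_{l+1}|^2+\frac{Cd}{R(1-s)}.$$
Take square roots, integrate, and use (5) again. ∎

**Lemma 5.4.** *For $-1\le k<\kappa$,*
$$V_k'(s)+a_k(s)^2=2\,\mathbb E\langle\psi-\psi_k,\partial_v(\psi-\psi_k)\rangle_s .$$

*Proof.* For a fixed Lipschitz function $g$ we have $\mathcal L\|g\|_{s,x}^2=0$ and $\partial_{x_j}\|g\|_{s,x}^2=2\langle g,\partial_jg\rangle_{s,x}$.

Let $k\ge0$ and fix a value $\alpha$ of $W_k$. Let $w$ range over the values of $W_\kappa$ that extend $\alpha$, let $\psi^w$ be the corresponding value of $\psi$, and put $p_\alpha=\sum_wp_w$. For $h$ in the finite-dimensional span of the $\psi^w$, define
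$$\Phi(s,x,h)=\sum_wp_w(s,x)\,\|\psi^w-h\|_{s,x}^2 .$$
The minimizer in $h$ is $h_\alpha(s,x)=\sum_wp_w\psi^w/p_\alpha$. On the event $W_k=\alpha$, and at $x=\xi_s$, we have $h_\alpha=\psi_k$ and $\partial_{x_j}h_\alpha=U_k^j$.

The derivative $\partial_h\Phi$ vanishes identically along $h_\alpha$. Differentiating this identity gives $\partial_{x_j}\partial_h\Phi=-\partial_h^2\Phi\,[\partial_{x_j}h_\alpha,\cdot\,]$ along $h_\alpha$. Also $\partial_h^2\Phi=2p_\alpha\langle\cdot,\cdot\rangle_{s,x}$. The chain rule now yields
$$
\begin{aligned}
\mathcal L\big[\Phi(s,x,h_\alpha(s,x))\big]
&=(\mathcal L\Phi)(s,x,h_\alpha)-p_\alpha\sum_j\|\partial_{x_j}h_\alpha\|_{s,x}^2\\
&=2\sum_{w,j}(\partial_{x_j}p_w)\langle\psi^w-h_\alpha,\partial_j(\psi^w-h_\alpha)\rangle_{s,x}-p_\alpha\sum_j\|\partial_{x_j}h_\alpha\|_{s,x}^2 .
\end{aligned}
$$
The sum over $\alpha$ of $\mathbb E\,\Phi(s,\xi_s,h_\alpha(s,\xi_s))$ is $V_k(s)$. So Itô's formula gives the claim. For $k=-1$, sum over all $w$ and keep $h=0$ fixed.

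It remains to justify taking expectations. Uniformly for $s\le s_1$, we have $\log(1/p_w)=O(1+|x|^2)$. Each derivative of $p_w$, divided by $p_w$, is the mean of a polynomial under a law whose density with respect to a Gaussian is at most $1/p_w$. Hence all the functions above, and their derivatives, grow at most polynomially in $x$. ∎

The next lemma is the main step. Its right side contains $a_l$ only for $l>k$.

**Lemma 5.5.** *For $-1\le k<\kappa$,*
$$\mathbb E\langle\psi-\psi_k,\partial_v(\psi-\psi_k)\rangle_s\le2\sqrt{V_k}\,\Big(\sum_{l=0}^{\kappa-1}e_l+\frac1{\sqrt{1-s}}\sum_{l=k+1}^{\kappa-1}a_l\Big).$$

*Proof.* Expand $\psi-\psi_k=\sum_{l=k}^{\kappa-1}\Delta_l$ in both arguments, and group the terms by the larger index:
$$\langle\psi-\psi_k,\partial_v(\psi-\psi_k)\rangle_s=\sum_{l=k}^{\kappa-1}\langle\psi_{l+1}-\psi_k,\partial_v\Delta_l\rangle_s+\sum_{l=k+1}^{\kappa-1}\langle\Delta_l,\partial_v(\psi_l-\psi_k)\rangle_s .\tag{6}$$
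In the expectation of a term with index $l$ we may replace $v$ by $v_{l+1}$, since the other factors are determined by $(\xi_s,W_{l+1})$. Also, Jensen's inequality gives $\mathbb E\|\psi_l-\psi_k\|_s^2\le V_k$ for $l>k$. By Cauchy–Schwarz, the $l$th term of the first sum has expectation at most $\sqrt{V_k}\,e_l$.

For the $l$th term of the second sum, put
$$T^j=\mathbb E_l[v_{l+1}^j\Delta_l]=U_l^j-\mathbb E_lU_{l+1}^j .$$
The expectation of that term is $\mathbb E\sum_j\langle T^j,\partial_j(\psi_l-\psi_k)\rangle_s$. We bound it by Fact 2.5, applied conditionally on $(\xi_s,W_l)$. First,
$$\mathbb E\sum_j\|T^j\|_s^2\le(a_l+a_{l+1})^2 .$$
Next, let $(\tilde\Delta,\tilde v)$ be a conditionally independent copy of $(\Delta_l,v_{l+1})$ given $(\xi_s,W_l)$. For almost every $y$,
$$
\begin{aligned}
\sum_{i,j}\langle\partial_iT^j(y),\partial_jT^i(y)\rangle
&=\mathbb E_l\big\langle\nabla\Delta_l(y)\,\tilde v,\ \nabla\tilde\Delta(y)\,v_{l+1}\big\rangle\\
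&\le\Big(\mathbb E_l\big[\|\nabla\Delta_l(y)\|_{\rm op}|v_{l+1}|\big]\Big)^2 .
\end{aligned}
$$
Hence $\mathbb E\sum_{i,j}\langle\partial_iT^j,\partial_jT^i\rangle_s\le e_l^2$. By Fact 2.5 and Cauchy–Schwarz, the expectation of the term is at most
$$\sqrt{V_k}\,\Big(\frac{a_l+a_{l+1}}{\sqrt{1-s}}+e_l\Big).$$
Sum these bounds in (6), using $e_{-1}=0$ and $a_\kappa=0$. ∎

*Proof of Proposition 5.2.* Define $N_k(s)^2=V_k(s)+\int_0^sa_k^2$. By Lemmas 5.4 and 5.5,
$$(N_k^2)'\le4N_k\Big(\sum_{l=0}^{\kappa-1}e_l+\frac1{\sqrt{1-s}}\sum_{l=k+1}^{\kappa-1}a_l\Big).$$
We have $N_k(0)^2\le\mathbb E\|\psi\|_\gamma^2$. By Cauchy–Schwarz,
$$\int_0^{s_1}\frac{a_l}{\sqrt{1-s}}\,ds\le\sqrt{\log R}\;N_l(s_1).$$
Integrating the differential inequality, and using (4) and Lemma 5.3, we obtain
$$N_k(s_1)\le Q+2\sqrt{\log R}\sum_{l=k+1}^{\kappa-1}N_l(s_1),\qquad Q:=A+C\kappa\big(\sqrt{\rho bq}+\sqrt{d/R}\big).$$
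Downward induction on $k$ gives $N_k(s_1)\le Q\,(1+2\sqrt{\log R})^{\kappa-1-k}$. At $k=-1$ this bounds $\|\psi(\xi'_{s_1})\|_2$.

The function $\psi$ is $1$-Lipschitz and $\|\xi-\xi'_{s_1}\|_2=\sqrt{2d/R}$. So (4) yields
$$\|m(\xi)\|_2\le Q\,(1+2\sqrt{\log R})^\kappa+\sqrt{2d/R}.$$
By the choice of $\kappa$, each of $\kappa$, $\sqrt b$ and $(1+2\sqrt{\log R})^\kappa$ is at most $\exp(C\sqrt{\log R\log\log R})$. Finally, $\rho\le C\log(2d)\log R$. ∎

**Remark.** Some loss in Proposition 5.2 is unavoidable. Let $F(x)=\operatorname{diag}(\omega)x$, where $\omega_j=1$ at the index $j$ maximizing $\xi_j$, and the other entries are independent random signs. With $S=\xi$ we have $\tau=A=1$ and $q\le\log2$, while $\|m(\xi)\|_2\asymp\sqrt{\log d}$. So at $R=d$, the factor $\Lambda(R)$ cannot be replaced by $o(\sqrt{\log d})$.

## 6 Optimality of the exponent

For scalar outputs, isoperimetry with respect to any norm gives a bound linear in $\epsilon$ [7]. We show that this fails for vector outputs, and that Theorem 3.1(b) is tight up to a constant.

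**Theorem 6.1.** *Let $n\ge3$ and $k\ge1$ be integers, let $0<\epsilon\le1/36$, and put $P=kn\log8$. There exist $d$, $K$, a norm on $\mathbb R^d$, a pair $(X,Y)$, and a class of $e^P$ maps into the unit ball of $\mathbb R^K$ such that:*

1. *$X$ is $1$-isoperimetric, $|Y|=1$, and $\mathbb E[Y\mid X]=0$;*
2. *every map in the class has Lipschitz constant at most $80\,\epsilon^{3/2}\sqrt{nd/P}$;*
3. *with probability at least $1-8e^{-2^n}$, some map in the class $\epsilon$-overfits $n$ samples for the square loss.*

*Proof.* Put $\lambda=6\sqrt\epsilon\le1$ and $N=8^n$. For $K$ large, choose orthonormal vectors $e_{l,j}\in\mathbb R^K$, where $l\in[k]$ and $0\le j\le N$. For $s\in[-1,1]^{k\times N}$ and $w\in[N]^k$, define
$$z_w(s)=\frac1{\sqrt k}\sum_l\big(e_{l,w_l}+\lambda s_{l,w_l}e_{l,0}\big),\qquad u=\frac1{\sqrt k}\sum_le_{l,0}.$$
Note that $|z_w(s)|^2\le2$. Independently, draw $s$ uniformly from the cube, $O$ from Haar measure on $SO(K)$, and a uniform sign $\chi$. Set
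$$X=(Oz_w(s))_{w\in[N]^k},\qquad Y=\chi\,Ou .$$
Thus $d=KN^k$, $|Y|=1$ and $\mathbb E[Y\mid X]=0$. The models are $f_w(x)=\lambda x_w/8$, restricted to the support of $X$.

*Concentration.* Let $h$ be $1$-Lipschitz for the norm $\max_w|x_w|$. Given $s$, the variable $h(X)$ is a $\sqrt2$-Lipschitz function of $O$ in the Hilbert–Schmidt norm. It is therefore sub-Gaussian with parameter $C/\sqrt K$ [18, Chapter 5].

We claim that $\bar h(s)=\mathbb E[h(X)\mid s]$ is $(\lambda^2/\sqrt k)$-Lipschitz in $s$. The reason is that a rotation cancels most of the effect of a change in $s$. Given a direction $\dot s$, put $y_l=\sum_{j\ge1}\dot s_{l,j}e_{l,j}$ and consider the skew-symmetric matrix
$$\Xi=\lambda\sum_l\big(y_le_{l,0}^{\mathsf T}-e_{l,0}y_l^{\mathsf T}\big).$$
By invariance of Haar measure, $\bar h(s+t\dot s)$ is unchanged if every $z_w(s+t\dot s)$ is replaced by $e^{t\Xi}z_w(s+t\dot s)$. Now
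$$\frac d{dt}\Big|_{t=0}e^{t\Xi}z_w(s+t\dot s)=\frac1{\sqrt k}\sum_l\big(-\lambda\dot s_{l,w_l}e_{l,0}+\lambda^2s_{l,w_l}y_l+\lambda\dot s_{l,w_l}e_{l,0}\big)=\frac{\lambda^2}{\sqrt k}\sum_ls_{l,w_l}y_l .$$
This has norm at most $\lambda^2|\dot s|/\sqrt k$ for every $w$. Since the cube is convex, the claim follows.

The uniform law on the cube is a $1$-Lipschitz image of a standard Gaussian, so $\bar h(s)$ is sub-Gaussian with parameter $\lambda^2/\sqrt k$. For $K$ large enough, $h(X)$ is then sub-Gaussian with parameter $\tau=2\lambda^2/\sqrt k$. Hence $X$ is $1$-isoperimetric for the norm $\max_w|x_w|/(\tau\sqrt d)$. In this norm,
$$\operatorname{Lip}(f_w)\le\frac\lambda8\,\tau\sqrt d=54\,\epsilon^{3/2}\sqrt{d/k}\le80\,\epsilon^{3/2}\sqrt{nd/P}.$$

*Overfitting.* Let $s^{(i)}$ and $\chi_i$ be the variables of the $i$th sample. Call $l$ *good* if some $j$ satisfies $\chi_is^{(i)}_{l,j}\ge1/2$ for all $i\le n$. A given $l$ fails to be good with probability $(1-4^{-n})^N\le e^{-2^n}$. By Markov's inequality, with probability at least $1-8e^{-2^n}$, at least $7k/8$ indices are good.

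On this event, let $w_l$ be such a $j$ for each good $l$, and let $w_l$ be arbitrary otherwise. For every $i$,
$$\langle Y_i,(X_i)_w\rangle=\frac\lambda k\sum_l\chi_is^{(i)}_{l,w_l}\ge\lambda\Big(\frac7{16}-\frac18\Big)\ge\frac\lambda4 .$$
The training loss of $f_w$ is therefore at most $1-\lambda^2/16+\lambda^2/32<1-\epsilon$, while $\sigma_\phi^2=1$. ∎

## 7 Discussion

Robust overfitting requires about $nd$ parameters whatever the output dimension, even when the models themselves do not concentrate. What remains true is that a training sample which shares little information with a Lipschitz model cannot influence it much more at its own covariate than at a fresh one. We leave two questions open.

1. Can the factor $\Lambda$ in Theorem 5.1 be made polylogarithmic? Its subpolynomial part comes from balancing the number of levels in the hierarchy against the ratio between consecutive levels.
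2. What is the correct dependence on $\epsilon$ for general isoperimetric distributions in *Euclidean* space? Theorem 3.1 places the exponent for the square loss between $1$ and $3/2$. The proof of Theorem 5.1 relies on Gaussian integration by parts, and the example in Theorem 6.1 is not Euclidean.

## Appendix A. Proofs of the corollaries

*Proof of Corollary 4.1.* Here $\theta_f=2f$, so we may take $B=2$, $H=4$, $L_D=4$ and $\beta=4$. Also $\sigma\le1$. By (1), the class has size $P$. Overfitting is possible only if $\epsilon\le\sigma_\phi^2=\sigma^2$, and then $\epsilon^{3/2}/\sigma^2\le\epsilon/\sigma$. Apply Theorem 3.1(b). ∎

*Proof of Corollary 4.2.* Put $\tilde\theta_f=(2f,-|f|^2)$ and $\tilde Y=(Y,1)$, so that
$$|Y-f(X)|^2=|Y|^2-\langle\tilde Y,\tilde\theta_f(X)\rangle .$$
We have $|\tilde\theta_f|\le3$ and $\operatorname{Lip}(\tilde\theta_f)\le3\operatorname{Lip}(f)$.

Let $L$ be the claimed bound. Choose representatives of the $L$-Lipschitz models as in Section 3, and let $\hat f$ maximize the generalization gap among them. Define $F$, $m_i$ and $\mathcal M$ using $\tilde\theta$. The expected gap of $\hat f$ equals
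$$\frac1n\sum_i\mathbb E\langle\tilde Y_i,m_i(X_i)\rangle\le\sqrt2\,\mathcal M .$$
Lemma 3.3 and inequality (3) do not depend on the rule that selects $\hat f$. They give $\mathcal M\le C(\sqrt{r/n}+t+\sqrt t)$ with $t=L\sqrt{cP/(nd)}$. A gap larger than $\epsilon$ requires $\epsilon\le4$, so by the assumptions the expected gap is at most $\epsilon/4$.

The bounded differences inequality adds at most $\epsilon/4$ with probability at least $1-\delta$. Passing from the representatives to all $L$-Lipschitz models adds at most $\epsilon/2$. ∎

*Proof of Corollary 4.3.* We may take $B=M\sqrt K$ and $H=2M+\log K$. The loss is $2$-Lipschitz in the logits, so the class has size $P$. Let $L$ be the claimed bound, and let $\mathcal F'$ consist of the models all of whose logits are $L$-Lipschitz.

Let $j_i$ be the class of the $i$th sample. Draw $j_i'$ from $\eta(X_i)$, independently of everything else given $X_i$. Then
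$$\mathbb E\langle Z_i,m_i(X_i)\rangle=\mathbb E\,F(X_i)_{j_i}-\mathbb E\,F(X_i)_{j_i'} .$$
Let $j$ denote either $j_i$ or $j_i'$, and condition on $G_i=g$. The pair $(\hat f,j)$ has mutual information at most $q_{ig}+\log K$ with $X_i$. Each coordinate of $F$ is $2L$-Lipschitz, so Fact 2.3 gives
$$\Big|\mathbb E\,F(X_i)_j-\mathbb E\int F_j\,d\mu_g\Big|\le4L\sqrt{c\,(1+q_{ig}+\log K)/d}.$$
Since $\hat f$ and $j$ are independent given $S_i$, we have $\mathbb E\int F_j\,d\mu_g=\mathbb E\int(m_i)_j\,d\mu_g$. This is at most $A_{ig}$ in absolute value. Averaging, and using Lemmas 3.2 and 3.3,
$$\mathbb E\,\Gamma(\hat f)\le2M\sqrt{rK/n}+CL\sqrt{\frac{c(P+n\log K)}{nd}}\le\frac\epsilon2 .$$
Lemma 3.2 completes the proof. ∎
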